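# Global Algorithms for Assessing the Resilience of Networks of Subexponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary modifies the edge weights of a linear network $\dot x=Ax$, subject to a sparsity pattern, entrywise bounds, and a bound $\epsilon$ on the Frobenius norm. The largest growth rate it can produce is the structured pseudospectral abscissa. We give a deterministic polynomial-time approximation scheme for this quantity on every class of networks in which the number of attackable edges in a ball grows subexponentially with the radius. The error is additive, in units of $\|A\|_2+\epsilon$, and the attack returned satisfies the constraints exactly. Nothing is assumed about initial guesses, eigenvalue multiplicities, or non-normality. The degree of the polynomial does not depend on the accuracy, but its leading constant is very large. For exponential growth the error is of the order of the growth exponent, which is optimal under the planted clique hypothesis. We also prove a locality result without the growth condition. If each node meets boundedly many attackable edges, and no attack scaled down by a fixed factor produces exponential growth, then the positive part of the abscissa can be approximated from neighborhoods whose radius is independent of the network size.

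## I. Introduction

A resilience guarantee is a statement about every attack within the adversary's means. Local optimization cannot provide one, because a locally optimal attack that leaves a network stable says nothing about the attacks that were not explored. The difficulty is acute in strongly non-normal networks, such as long chains of amplifying agents, where many tiny and distant modifications can jointly cause fast growth. Physical networks, however, are usually laid out in space, so their neighborhoods grow slowly. This paper shows that slow growth and a bound on the attack energy together make the global problem tractable at every fixed accuracy.

*Literature review.* We use the model of Liu, Martínez, and Cortés [1]. They propose a fixed-point iteration and prove that it converges from a sufficiently good initial guess, provided the rightmost eigenvalue is simple and a contraction condition holds. They leave open global convergence, arbitrary energies, distributed computation, and adversaries with partial knowledge. The methods in [2]–[4] are also local; see [5] for a survey of matrix nearness problems. Global methods exist for unstructured perturbations and for a single full block [6], [7]. Exact stability testing under entrywise bounds is NP-hard [8]. We know of no earlier polynomial-time global approximation scheme for the model of [1] with arbitrary weights and an unbounded number of attackable edges, even on a lattice.

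Unstructured pseudospectra of finite-range operators can be approximated from local windows [9], [10], and inverses of well-conditioned sparse matrices decay away from the diagonal [11]. These results concern resolvent norms. They do not determine the structured abscissa, which an arbitrarily small error outside the pattern can change by a constant (Section VI-A).

Several of our tools come from elsewhere. Rump [12] showed that one cycle with a large product forces a small singularizing perturbation, and Lemma IV.2 is his argument. Cycle bounds and ring examples also appear in $\nu$-analysis [13], [14]. Our passage from complex to real attacks adapts the Bernstein ellipses used for extremal functions of real convex sets [15]. Regularized determinants composed with conformal maps are used in [16] to study eigenvalues of non-selfadjoint operators. The principle that a zero-free function is determined by a few local Taylor coefficients underlies Barvinok's interpolation method [17].

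*Statement of contributions.* All errors below are additive, in units of $\|A\|_2+\epsilon$.

Our main result, Theorem V.5, is an algorithm that finds a feasible attack within $O(\eta)$ of the global optimum. It runs in time $F(\eta,\Gamma)$ times a fixed polynomial in the input length. Here $\Gamma$ counts the attackable edges around a given one, discounted at rate $\eta$ per hop. On classes of subexponential growth, $\Gamma$ depends only on $\eta$. The factor $F$ is triply exponential, so this is a result about complexity and not a practical method.

The proof has two parts. First, a search over feedback loops competes with all attacks scaled down by a factor of order $\eta^2/\Gamma$, and its running time is also polynomial in $1/\eta$. Second, if attacks of full size do appreciably better than scaled-down ones, then a bounded cluster of edges is nearly optimal. This rests on an eigenvalue perturbation bound that is independent of the dimension and of the resolvent norm.

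The second part also yields a distributed algorithm with a size-independent number of rounds, for patterns of bounded degree and networks known to withstand scaled-down attacks. Finally, we show that the order $\eta$ of the error is optimal under the planted clique hypothesis, and that the running time cannot be polynomial in the inverse accuracy unless P = NP.

## II. Preliminaries

*Notation.* We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\mathbb B_\epsilon$ for the closed Frobenius ball of radius $\epsilon$. The spectrum of $Y$ is $\Lambda(Y)$, and $\alpha(Y)=\max\operatorname{Re}\Lambda(Y)$. For a compact set $\mathcal S$ of matrices, $\alpha_{\mathcal S}(A)=\max_{\Delta\in\mathcal S}\alpha(A+\Delta)$. For $t>0$, let
$$\mathbb D_t=\{w\in\mathbb C:|w|\le \exp(-t)\}.$$
Throughout, $1/\eta$ is an integer and $\eta\le1/10$. Running times count bit operations on rational data.

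*Complex analysis.* We use four standard facts [18], [19]. In the last three, the functions are defined on the open unit disc and $0<t\le1$.

- **(F1)** If $Y(\zeta)$ is a holomorphic matrix function and $h$ is subharmonic on $\mathbb C$, then $\max_{\lambda\in\Lambda(Y(\zeta))}h(\lambda)$ is subharmonic or identically $-\infty$.
- **(F2)** (Three circles.) If $h$ is subharmonic, $h\le\beta_1$ on $\mathbb D_t$, and $h\le-\beta_2$ on $\mathbb D_3$, with $\beta_1,\beta_2\ge0$, then $h\le\beta_1-\eta\beta_2/3$ on $\mathbb D_{t+\eta}$.
- **(F3)** (Harnack.) If $f$ is holomorphic, $f(0)=1$, $|f|\le\exp(B)$ on $\mathbb D_t$, and $f$ has no zero in the interior of $\mathbb D_t$, then $|f|\ge\exp(-2B/\eta)$ on $\mathbb D_{t+\eta}$.
- **(F4)** (Schwarz.) If $f$ is holomorphic and vanishes to order at least $\ell$ at $0$, then $\max_{\mathbb D_{t+\eta}}|f|\le\exp(-\eta\ell)\max_{\mathbb D_t}|f|$.

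*A conformal substitute for the abscissa.* Let $P=\{s:\operatorname{Re}s\le0,\ |s|\le4\}$. Fix a conformal map $\psi$ from the unit disc onto the complement of $P$ in the Riemann sphere, with $\psi(0)=\infty$. The Green function $g$ is defined by $g(\psi(w))=-\log|w|$ and by $g=0$ on $P$. It is continuous and subharmonic on $\mathbb C$, and $g(s)-\log|s|$ is bounded near infinity.

**Lemma II.1** *(Estimates for the Green function).* For all $s,s'\in\mathbb C$,
$$g(s)\ge\log(|s|/4),\qquad |g(s)-g(s')|\le|s-s'|^{1/2}.$$
There is an absolute constant $c_0>0$ such that $g(s)\ge c_0\operatorname{Re}s$ for $|s|\le2$.

The proof is in the Appendix. For a level $a\in[-1,1]$, define
$$u_a(Y)=\max_{\lambda\in\Lambda(Y)}g(\lambda-a).$$
If $\|Y\|_2\le1$, then
$$\alpha(Y)\le a\ \Longrightarrow\ u_a(Y)=0,\qquad\text{and}\qquad \alpha(Y)\le a+u_a(Y)/c_0. \tag{1}$$
We fix the absolute constant $C=1+11/c_0$.

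## III. Problem statement

Let $\mathcal G=(\{1,\dots,n\},\mathcal E)$ be a directed graph, possibly with self-loops. Let $A\in\mathbb R^{n\times n}$ vanish outside $\mathcal E$. The adversary acts on a set $\mathcal E_p\subseteq\mathcal E$ of $m\ge1$ *attackable* edges $e=(i_e,j_e)$. Given bounds $\underline\Delta_e\le0\le\overline\Delta_e$, possibly infinite, let $\mathcal H$ consist of the real matrices $\Delta$ supported on $\mathcal E_p$ with $\underline\Delta_e\le\Delta_e\le\overline\Delta_e$.

For $\epsilon>0$, an *attack* is an element of $\mathcal K=\mathcal H\cap\mathbb B_\epsilon$. The structured pseudospectral abscissa and stability radius are
$$\alpha_{\epsilon,\mathcal H}(A)=\alpha_{\mathcal K}(A),\qquad r_{\mathcal H}(A)=\inf\{\epsilon\ge0:\alpha_{\epsilon,\mathcal H}(A)\ge0\}.$$
After rescaling time, we assume throughout that
$$\|A\|_2+\epsilon\le1. \tag{2}$$

For $e,f\in\mathcal E_p$, let $d(e,f)\in[0,\infty]$ be the smallest distance between an endpoint of $e$ and an endpoint of $f$ in the undirected graph underlying $\mathcal G$. The following assumption is in force only where it is cited.

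**Assumption 1** *(Growth).* The integer $\Gamma$ satisfies
$$\sum_{f\in\mathcal E_p}\exp(-\eta\, d(e,f))\le\Gamma\qquad\text{for all }e\in\mathcal E_p.$$

Suppose each attackable edge has at most $V(r)$ attackable edges within distance $r$. The sum is then at most $(1-\exp(-\eta))\sum_{r\ge0}V(r)\exp(-\eta r)$. A class of networks has *subexponential growth* if one function $V$ with $\log V(r)=o(r)$ serves the whole class. In that case Assumption 1 holds for every $\eta$, with $\Gamma$ independent of $n$. Lattices in $\mathbb R^q$, and geometric networks of bounded density and interaction range in $\mathbb R^q$, have $\Gamma=O(\eta^{-q})$.

We address three questions.

1. Can $\alpha_{\epsilon,\mathcal H}(A)$, and an attack that nearly attains it, be computed in polynomial time?
2. When does a nearly optimal attack need only a few nearby edges?
3. How much of the network must an agent, or an adversary, know in order to find such an attack?

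## IV. Attacks of reduced size: feedback loops

This section gives an algorithm that competes with every attack scaled down by a size-independent factor. The analysis needs complex perturbations, so we first relate them to real ones.

### A. From complex perturbations to real attacks

Let $b_e=\min\{\epsilon,\max\{-\underline\Delta_e,\overline\Delta_e\}\}$. Choose $\sigma_e\in\{\pm1\}$ with $\sigma_e[0,b_e]\subseteq[\underline\Delta_e,\overline\Delta_e]$. A *profile* is a vector $v\in\mathbb R^{\mathcal E_p}$ with $0\le v_e\le b_e$ and $\sum v_e^2\le\epsilon^2$.

Let $\mathcal K_{\mathbb C}\supseteq\mathcal K$ be the set of complex matrices supported on $\mathcal E_p$ for which $(|\Delta_e|)_e$ is a profile. Put $\kappa=\eta^2/16$.

**Lemma IV.1** *(Real attacks emulate small complex ones).* Let $v$ be a profile, and let $\Delta$ be a complex matrix supported on $\mathcal E_p$ with $|\Delta_e|\le\kappa v_e$. There is a curve of attacks
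$$\Xi(\phi)=\Xi_0+\Xi_1\cos\phi+\Xi_2\sin\phi,\qquad 0\le\sigma_e\Xi(\phi)_e\le v_e\quad(\phi\in\mathbb R),$$
such that, for every $a\in[-1,1]$,
$$\max_\phi\alpha(A+\Xi(\phi))\le a\quad\Longrightarrow\quad u_a(A+\Delta)\le\eta.$$
For rational data, $\Xi_0,\Xi_1,\Xi_2$ are rational and computable in polynomial time.

The proof is in the Appendix. The lemma holds even when each edge may be changed in only one direction.

For $\theta\in(0,1]$ and $a\in[-1,1]$, we say that $A$ has *margin $\theta$ at level $a$* if
$$\alpha(A)\le a\qquad\text{and}\qquad u_a(A+\Delta)\le3\eta\quad\text{for all }\Delta\in\theta\mathcal K_{\mathbb C}.$$
Applying Lemma IV.1 to profiles multiplied by $\theta$ gives
$$\alpha_{\theta\mathcal K}(A)\le a\quad\Longrightarrow\quad A\text{ has margin }\kappa\theta\text{ at level }a. \tag{3}$$

### B. Search over loops

The transfer functions between attackable edges are
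$$M_{ef}(s)=\big[(sI-A)^{-1}\big]_{j_ei_f}.$$
For large $|s|$ we have $M_{ef}(s)=\sum_{t\ge0}(A^t)_{j_ei_f}s^{-t-1}$. Hence $M_{ef}$ vanishes at infinity to order greater than $d(e,f)$.

A *loop* is a cyclic sequence $\gamma=(e_1,\dots,e_k)$ of distinct attackable edges, with $k\ge1$ and $e_{k+1}=e_1$. Its edges need not be adjacent in $\mathcal G$. Its profile $v^\gamma$ equals $\min\{b_e,\epsilon/\lceil\sqrt k\rceil\}$ on $\gamma$ and zero elsewhere. Define
$$\pi_\gamma(s)=\prod_{t=1}^kM_{e_te_{t+1}}(s),\qquad \operatorname{gain}(\gamma,s)=\Big(|\pi_\gamma(s)|\prod_{e\in\gamma}v^\gamma_e\Big)^{1/k},$$
and let $T=136/\kappa$.

**Lemma IV.2** *(A loop of large gain places an eigenvalue, after [12]).* If $s\notin\Lambda(A)$ and $\operatorname{gain}(\gamma,s)\ge T$, then there is a complex $\Delta$ supported on $\gamma$ with $|\Delta_e|\le\kappa v_e^\gamma$ and $s\in\Lambda(A+\Delta)$. For rational data it can be computed in polynomial time.

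The proof is in the Appendix. Let $\mathcal Z$ be the set of points $s\notin\Lambda(A)$ with $|s|\le6$ whose real and imaginary parts are multiples of $\eta^2/(8n^2m)$.

> **Algorithm 1: Loop search**
>
> **Input:** $A,\epsilon,\mathcal H,\eta$
>
> 1. Start a list with the attack $0$.
> 2. For each $s\in\mathcal Z$ at which some loop has gain at least $T$:
>    - find one such loop $\gamma$;
>    - compute $\Delta$ by Lemma IV.2, and then $\Xi$ by Lemma IV.1 with $v=v^\gamma$;
>    - add to the list a point of the curve at which $\alpha(A+\Xi(\phi))$ is within $\eta$ of its maximum.
> 3. Return the listed attack with the largest abscissa, and its value $\alpha_{\rm loop}$.

**Theorem IV.3** *(Global guarantee for the loop search).* Algorithm 1 runs in time polynomial in the input length and $1/\eta$. Under Assumption 1, put
$$\theta_0=\frac1{12\,\Gamma T}=\frac{\eta^2}{26112\,\Gamma}.$$
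Then $A$ has margin $\theta_0$ at every level $a$ with $\alpha_{\rm loop}+\eta\le a\le1$. In particular, $\alpha_{\rm loop}\ge\alpha_{\theta_0\mathcal K}(A)-C\eta$.

*Proof.* **Running time.** Fix $s\in\mathcal Z$ and $k\le m$. Give the pair $(e,f)$ the rational weight $|M_{ef}(s)|^2\min\{b_f,\epsilon/\lceil\sqrt k\rceil\}^2$. Dynamic programming finds a closed walk of $k$ steps with the largest product of weights. A loop of length $k$ and gain at least $T$ is such a walk with product at least $T^{2k}$. Conversely, a walk with this product splits into loops of length at most $k$. One of them has gain at least $T$, because shorter loops have larger profile entries.

To maximize along $\Xi$, use the rational parameter $x=\tan(\phi/2)$. For each $a'\in\eta\mathbb Z\cap[-2,1]$, the set of $x$ with $\alpha(A+\Xi)>a'$ is open. It is described by a formula in three real variables, with polynomial degrees and bit lengths. With a fixed number of variables, quantifier elimination and root isolation take polynomial time [20]. We can therefore test whether the set is empty and, if it is not, find a rational point in it. The largest successful $a'$ gives the required attack. The same methods compare two abscissas.

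**Margin.** Fix $a$ as in the statement. Then $\alpha(A)\le a$, so $\Lambda(A)\subset a+P$. Every curve computed by the algorithm has abscissa at most $a$. Lemmas IV.1 and IV.2 therefore show that
$$\text{no loop has gain at least }T\text{ at a point }s\in\mathcal Z\text{ with }g(s-a)>\eta. \tag{4}$$
Suppose that $\Delta\in\theta_0\mathcal K_{\mathbb C}$ and that $A+\Delta$ has an eigenvalue $s_0$ with $g(s_0-a)>3\eta$. We contradict (4) in three steps.

*Step 1: extracting a loop.* Let $y$ be an eigenvector and put $z_e=y_{j_e}$. From $y=(s_0I-A)^{-1}\Delta y$ we get $z\ne0$ and
$$z_e=\sum_fM_{ef}(s_0)\Delta_fz_f.$$
By Assumption 1, each $e$ with $z_e\ne0$ has a successor $f$, at finite distance, such that
$$|M_{ef}(s_0)\Delta_fz_f|\ge\Gamma^{-1}\exp(-\eta\, d(e,f))\,|z_e|.$$
In particular $z_f\neq0$. Following successors leads to a loop $\gamma=(e_1,\dots,e_k)$. With $\ell=\sum_td(e_t,e_{t+1})$, multiplying the inequalities gives
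$$|\pi_\gamma(s_0)|\prod_{e\in\gamma}|\Delta_e|\ge\Gamma^{-k}\exp(-\eta\ell).$$

*Step 2: recovering the loss due to distance.* The function $\pi_\gamma(a+\psi(w))$ is holomorphic on the unit disc and vanishes to order at least $\ell$ at $0$. The point $s_0$ corresponds to a point of $\mathbb D_{3\eta}$. By (F4), there is $s_1$ with $g(s_1-a)=2\eta$ and
$$|\pi_\gamma(s_1)|\prod_{e\in\gamma}|\Delta_e|\ge\Gamma^{-k}.$$
Write $|\Delta_e|=\theta_0v_e$, where $v$ is a profile. On $\gamma$ we have $v_e\le v_e^\gamma\big(1+v_e^2\lceil\sqrt k\rceil^2/\epsilon^2\big)^{1/2}$. The arithmetic–geometric mean inequality gives
$$\prod_{e\in\gamma}v_e\le\big(1+\lceil\sqrt k\rceil^2/k\big)^{k/2}\prod_{e\in\gamma}v_e^\gamma\le3^k\prod_{e\in\gamma}v_e^\gamma.$$
Thus $\operatorname{gain}(\gamma,s_1)\ge1/(3\Gamma\theta_0)=4T$.

*Step 3: moving to the grid.* Let $U$ be the closed disc of radius $r=\eta^2/(2n)$ about $s_1$. By Lemma II.1, every $s\in U$ satisfies $g(s-a)>\eta$ and $|s|\le6$, and $s_1$ is at distance at least $4\eta^2$ from $\Lambda(A)$. The characteristic polynomial $\chi$ of $A$ therefore satisfies
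$$|\chi(s)|\le(1+1/(8n))^n|\chi(s_1)|\le2|\chi(s_1)|\qquad(s\in U).$$

The function $q=\chi^k\pi_\gamma$ is a polynomial of degree at most $nm$. Bernstein's inequality gives $|q'|\le(nm/r)\max_U|q|$ on $U$. Hence $|q|\ge|q(s_1)|/2$ at all points of $U$ within distance $r/(2nm)$ of a maximizer of $|q|$. These points include a disc of radius $r/(4nm)$, and so include some $s\in\mathcal Z$. There $|\pi_\gamma(s)|\ge2^{-k-1}|\pi_\gamma(s_1)|$, so $\operatorname{gain}(\gamma,s)\ge T$. This contradicts (4).

The last assertion follows from (1) with $a=\alpha_{\rm loop}+\eta$. If this number exceeds $1$, the assertion follows from (2). ∎

## V. Attacks of full size: locality and global computation

It remains to close the gap between $\theta_0\mathcal K$ and $\mathcal K$. We show that eigenvalues lying beyond the reach of scaled-down attacks are insensitive to small entries and to distant interactions.

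### A. Perturbation bounds independent of the dimension

In this subsection $A$ has margin $\theta$ at level $a$, and Assumption 1 is not used. Put
$$p=12/\eta,\qquad B=4(2/\theta)^p,\qquad \tau=\exp(-12B/\eta^2).$$
For $\Delta\in\mathcal K_{\mathbb C}$ and $|w|<1$, define
$$X_\Delta(w)=\big((a+\psi(w))I-A\big)^{-1}\Delta,\qquad G_\Delta=\det(I-X_\Delta)\exp\Big(\sum_{j=1}^{p-1}\frac{\operatorname{tr}X_\Delta^j}{j}\Big).$$
These functions are holomorphic, with $X_\Delta(0)=0$ and $G_\Delta(0)=1$. The zeros of $G_\Delta$ correspond to the eigenvalues of $A+\Delta$ outside $a+P$. Thus
$$u_a(A+\Delta)\le t\iff G_\Delta\text{ has no zero in the interior of }\mathbb D_t. \tag{5}$$

On $\mathbb D_3$, Lemma II.1 gives $|\psi|\ge9$. The resolvent then has norm at most $1/7$, so on $\mathbb D_3$
$$\|X_\Delta\|_F\le\frac17,\qquad G_\Delta=\exp\Big(-\sum_{j\ge p}\frac{\operatorname{tr}X_\Delta^j}{j}\Big). \tag{6}$$
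Outside $\mathbb D_3$, the norm of $X_\Delta$ can be exponentially large in $n$. Its eigenvalues are nevertheless controlled.

**Proposition V.1** *(Uniform bound on the regularized determinant).* For every $\Delta\in\mathcal K_{\mathbb C}$, we have $|G_\Delta|\le\exp(B)$ on $\mathbb D_{4\eta}$.

*Proof.* Let $\mu_1(w),\dots,\mu_n(w)$ be the eigenvalues of $X_\Delta(w)$, ordered by decreasing modulus. If $|\mu_1(w)|\ge1/\theta$, then $\Delta/\mu_1(w)\in\theta\mathcal K_{\mathbb C}$, and $a+\psi(w)$ is an eigenvalue of $A+\Delta/\mu_1(w)$. The margin excludes this in the interior of $\mathbb D_{3\eta}$. By continuity, $|\mu_1|\le1/\theta$ on $\mathbb D_{3\eta}$.

The function $h_j=j^{-1}\log|\mu_1\cdots\mu_j|$ is subharmonic, by (F1) applied to the $j$th exterior power of $X_\Delta$. It is at most $\log(1/\theta)$ on $\mathbb D_{3\eta}$. On $\mathbb D_3$, Schur's inequality and (6) give $\sum_i|\mu_i|^2\le1$, so $h_j\le-\frac12\log j$ there. By (F2), on $\mathbb D_{4\eta}$,
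$$|\mu_j|\le\exp(h_j)\le\theta^{-1}j^{-\eta/6},\qquad\text{hence}\qquad\sum_j|\mu_j|^p\le2\theta^{-p}.$$

Now $G_\Delta=\prod_iE(\mu_i)$, where $E(\mu)=(1-\mu)\exp(\sum_{j<p}\mu^j/j)$. We have $\log|E(\mu)|\le2^{p+1}|\mu|^p$. For $|\mu|\le1/2$ this follows from the power series of the logarithm. For $|\mu|>1/2$ it follows from $\log|1-\mu|\le|\mu|$ and $|\mu|^j\le2^{p-j}|\mu|^p$. Summing over the eigenvalues proves the claim. ∎

**Theorem V.2** *(Continuity independent of the dimension).* Let $A$ have margin $\theta$ at level $a$, and let $\Delta,\Delta'\in\mathcal K_{\mathbb C}$ satisfy $\|\Delta-\Delta'\|_2\le\tau$. If $u_a(A+\Delta')\le5\eta$, then $u_a(A+\Delta)\le6\eta$.

*Proof.* On $\mathbb D_3$, a product of $j-1\ge2$ factors taken from $X_\Delta$ and $X_{\Delta'}$ has trace norm at most $7^{-(j-1)}$. Telescoping gives
$$|\operatorname{tr}X_\Delta^j-\operatorname{tr}X_{\Delta'}^j|\le j\,7^{-j}\tau.$$
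The two exponents in (6) therefore differ by at most $\tau/100$, and each has modulus at most $1/100$. Hence $|G_\Delta-G_{\Delta'}|\le\tau$ on $\mathbb D_3$.

By Proposition V.1 and (F2), on $\mathbb D_{5\eta}$,
$$|G_\Delta-G_{\Delta'}|\le2\exp(B)\,\tau^{\eta/3}=2\exp(B-4B/\eta)<\exp(-2B/\eta).$$
By (5) and (F3), $|G_{\Delta'}|\ge\exp(-2B/\eta)$ on $\mathbb D_{6\eta}$. So $G_\Delta$ has no zero there, and (5) applies. ∎

Now suppose that each row and each column contains at most $D$ attackable entries. Put
$$Q=D\cdot3^{\lceil12B/\eta^2\rceil},\qquad \nu=Q^2,\qquad R=\lceil4\nu B/\eta^2\rceil.$$
Call two attackable edges *linked* if their distance is at most $R$. A *local attack* is an attack whose entries are multiples of $1/Q$ and whose support is empty or connected under this relation. By (2), it has at most $\nu$ nonzero entries, and their mutual distances are at most $\nu(R+1)$. Let $\alpha_{\rm loc}$ be the largest value of $\alpha(A+\Delta)$ over local attacks.

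**Theorem V.3** *(Locality of worst-case attacks).* Suppose that $A$ has margin $\theta$ at level $a$, that each row and column has at most $D$ attackable entries, and that $\alpha_{\rm loc}\le a$. Then
$$\alpha_{\epsilon,\mathcal H}(A)\le a+6\eta/c_0.$$

*Proof.* Let $\Delta\in\mathcal K$. Round each entry toward zero to a multiple of $1/Q$. This gives $\Delta'\in\mathcal K$ with $\|\Delta-\Delta'\|_2\le D/Q\le\tau$. By Theorem V.2 and (1), it suffices to prove $u_a(A+\Delta')\le5\eta$.

Split $\Delta'=\sum_c\Delta^c$ according to the connected components of its support. There are at most $\nu$ components, and each $\Delta^c$ is a local attack. By (1), each $G_{\Delta^c}$ has no zero in the unit disc. Proposition V.1 and (F3) give
$$\Big|\prod_cG_{\Delta^c}\Big|\ge\exp(-2\nu B/\eta)\qquad\text{on }\mathbb D_{5\eta}. \tag{7}$$

Next, expand the traces as
$$\operatorname{tr}X_{\Delta'}^j=\sum_{e_1,\dots,e_j}\ \prod_{t=1}^jM_{e_te_{t+1}}(a+\psi(w))\,\Delta'_{e_t},\qquad e_{j+1}=e_1. \tag{8}$$
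The sequences that stay in one component contribute $\sum_c\operatorname{tr}X_{\Delta^c}^j$. Every other nonzero term has a factor $M_{ef}$ with $d(e,f)>R$. By (6), the difference $G_{\Delta'}-\prod_cG_{\Delta^c}$ therefore vanishes to order at least $R$ at $0$.

This difference is bounded by $2\exp(\nu B)$ on $\mathbb D_{4\eta}$. By (F4), its modulus on $\mathbb D_{5\eta}$ is at most
$$2\exp(\nu B-\eta R)<\exp(-2\nu B/\eta).$$
Together with (7), this shows that $G_{\Delta'}$ has no zero in $\mathbb D_{5\eta}$. ∎

Both theorems can be stated in terms of real attacks alone.

**Corollary V.4** *(Real form).* Let $\theta\in(0,1]$, and define $\tau$ and the local attacks with $\kappa\theta$ in place of $\theta$.

(i) For every pattern, if $\Delta,\Delta'\in\mathcal K$ and $\|\Delta-\Delta'\|_2\le\tau$, then
$$\alpha(A+\Delta)\le\max\{\alpha(A+\Delta'),\ \alpha_{\theta\mathcal K}(A)\}+C\eta.$$

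(ii) If each row and column has at most $D$ attackable entries, then
$$\alpha_{\epsilon,\mathcal H}(A)\le\max\{\alpha_{\rm loc},\ \alpha_{\theta\mathcal K}(A)\}+C\eta.$$

*Proof.* Take $a$ to be the maximum on the right. By (3), $A$ has margin $\kappa\theta$ at level $a$. Apply (1) and Theorems V.2 and V.3. ∎

The general bound on spectral variation scales like $\|\Delta-\Delta'\|_2^{1/n}$ [21]. In (i), by contrast, $\tau$ depends only on $\eta$ and $\theta$.

The corollary answers question 2 for patterns of bounded degree. If $\alpha_{\epsilon,\mathcal H}(A)>\alpha_{\theta\mathcal K}(A)+C\eta$, then some local attack is within $C\eta$ of optimal. Moreover, keeping only the $\nu$ largest entries of any worst-case attack then loses at most $C\eta$, since the discarded entries are at most $1/Q$ in modulus.

### B. Global computation of the structured pseudospectral abscissa

Attackable entries in the same row or column are at distance zero. Under Assumption 1 we may therefore take $D=\Gamma$.

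> **Algorithm 2: Global computation of a worst-case attack**
>
> **Input:** $A,\epsilon,\mathcal H,\eta,\Gamma$
>
> 1. Run Algorithm 1.
> 2. List the local attacks for the parameters $\theta=\theta_0$ and $D=\Gamma$.
> 3. Among the attacks from Steps 1 and 2, return one, $\widehat\Delta$, with the largest abscissa.

**Theorem V.5** *(Global approximation scheme).* Under (2) and Assumption 1, Algorithm 2 returns $\widehat\Delta\in\mathcal H\cap\mathbb B_\epsilon$ with
$$\alpha(A+\widehat\Delta)\ \le\ \alpha_{\epsilon,\mathcal H}(A)\ \le\ \alpha(A+\widehat\Delta)+C\eta.$$
Its running time is a fixed polynomial in the input length, multiplied by
$$F(\eta,\Gamma)=\exp\exp\exp\big(O(\eta^{-1}\log(\Gamma/\eta))\big).$$
Consequently, on every class of subexponential growth and for every fixed $\delta>0$, an attack within $\delta(\|A\|_2+\epsilon)$ of the global optimum can be computed in deterministic polynomial time.

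*Proof.* All candidates lie in $\mathcal K$, which gives the first inequality. Put $a=\alpha(A+\widehat\Delta)+\eta$. If $a>1$, the second inequality follows from (2). Otherwise, Theorem IV.3 shows that $A$ has margin $\theta_0$ at level $a$. Since $\alpha_{\rm loc}\le a$, Theorem V.3 gives $\alpha_{\epsilon,\mathcal H}(A)\le a+6\eta/c_0$.

At most $\Gamma\exp(\eta\nu(R+1))$ attackable edges lie within distance $\nu(R+1)$ of a given one. The local attacks can therefore be listed by examining at most
$$1+m\big[(2Q+1)\,\Gamma\exp(\eta\nu(R+1))\big]^\nu$$
matrices. The number $B$ is singly exponential in $\eta^{-1}\log(\Gamma/\eta)$, and $Q,\nu,R$ are doubly exponential. This gives the running time.

For the last assertion, divide the data by a rational number between $\|A\|_2+\epsilon$ and twice that value, and take $\eta\le\delta/(2C)$. ∎

**Remark V.6** *(Certified bounds on the stability radius).* If $\alpha(A+\widehat\Delta)\ge0$, then $r_{\mathcal H}(A)\le\epsilon$. This outcome occurs whenever $\epsilon\ge r_{\mathcal H}(A-C\eta I)$. If $\alpha(A+\widehat\Delta)<-C\eta$, then $r_{\mathcal H}(A)>\epsilon$. This outcome occurs whenever $\epsilon<r_{\mathcal H}(A+C\eta I)$. We do not claim a relative approximation of $r_{\mathcal H}(A)$ itself.

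### C. Distributed computation and partial knowledge

**Theorem V.7** *(Assessment from bounded neighborhoods).* Assume (2), and suppose that each row and column has at most $D$ attackable entries. Suppose also that $\alpha_{\theta\mathcal K}(A)\le0$ for a known $\theta\in(0,1]$. There is a radius $\varrho$, depending only on $\eta,\theta,D$, with the following property.

From $\epsilon,\eta,\theta,D$ and the weights and bounds within distance $\varrho$, each attackable edge $e$ can compute a number $a_e\in\{0,\eta,\dots,1\}$ and an attack $\Delta^e$ such that:

(i) if $a_e>0$, then $\alpha(A+\Delta^e)>a_e-\eta\ge0$;

(ii) $\alpha_{\epsilon,\mathcal H}(A)\le\max_ea_e+C\eta$.

*Proof.* By (3), $A$ has margin $\kappa\theta$ at every level in $[0,1]$. Define $B,\nu,R$ and the local attacks for this margin, and put $\varrho=(\nu+1)(R+1)$.

Fix a level $a\in\{0,\eta,\dots,1\}$ and a local attack $\Delta$ whose support contains $e$. Let $\widehat G$ consist of the terms of degree less than $R$ in the Taylor series of $G_\Delta$. By (6) and (8), $\widehat G$ depends on $A$ only through the numbers $(A^t)_{j_fi_{f'}}$ with $t<R$ and $f,f'$ in the support of $\Delta$. These are determined by the data within distance $\varrho$ of $e$.

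Proposition V.1 and Cauchy's estimates give, on $\mathbb D_{5\eta}$,
$$|G_\Delta-\widehat G|\le\frac{\exp(B-\eta R)}{1-\exp(-\eta)}\le\tfrac14\exp(-2B/\eta).$$
Say that $\Delta$ *passes* at level $a$ if $|\widehat G|\ge\frac12\exp(-2B/\eta)$ on $\mathbb D_{5\eta}$. If $\alpha(A+\Delta)\le a$, then $\Delta$ passes, by (F3). If $\Delta$ passes, then $G_\Delta$ has no zero in $\mathbb D_{5\eta}$, so $\alpha(A+\Delta)\le a+5\eta/c_0$.

Let $a(\Delta)$ be the lowest level at which $\Delta$ passes. It exists because every local attack passes at level $1$. Let $\Delta^e$ maximize $a(\Delta)$ over the local attacks whose support contains $e$, and put $a_e=a(\Delta^e)$. If there are no such attacks, put $a_e=0$ and $\Delta^e=0$.

If $a_e>0$, then $\Delta^e$ fails at level $a_e-\eta$, which proves (i). Also $\alpha_{\rm loc}\le\max_ea_e+5\eta/c_0$. Theorem V.3 at level $\max\{0,\alpha_{\rm loc}\}$ now gives (ii). ∎

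Thus, after $O(\varrho)$ rounds of communication, either some edge holds a destabilizing attack or no attack has growth rate above $C\eta$. Likewise, if $\alpha_{\epsilon,\mathcal H}(A)>C\eta$, an adversary at a suitable edge needs to know only its $\varrho$-neighborhood to come within $(C+1)\eta$ of the optimum.

## VI. Examples

The examples in this section show why the hypotheses above are needed.

### A. Ring with missing links

Take a directed ring with $n=k^2$ nodes, self-loops of weight $-1/4$, and links of weight $1/2$. Set every $k$th link to zero, and make these $k$ links attackable without saturation. Let $\epsilon=1/4$. Giving each of them the weight $1/(4\sqrt k)$ produces the eigenvalue
$$-\tfrac14+\tfrac12(2\sqrt k)^{-1/k},$$
which tends to $1/4$ as $k\to\infty$. Any attack that omits one of these links leaves the abscissa at $-1/4$. Local attacks alone therefore do not suffice, even on a ring.

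Now also set to zero an ordinary link halfway between two attackable ones. Then $\alpha_{\epsilon,\mathcal H}(A)=-1/4$. For large $k$, no attackable edge can detect this change within a fixed radius. So the hypothesis $\alpha_{\theta\mathcal K}(A)\le0$ cannot be removed from Theorem V.7.

Restoring that link with weight $2^{-k}$ brings the structured abscissa back to nearly $1/4$. A method that tolerates small violations of the pattern therefore does not, by that fact alone, have the guarantee of Theorem V.5.

### B. Networks built from binary trees

The planted clique hypothesis (see [22]) implies that no polynomial-time algorithm distinguishes, with probability tending to one, the random graph $G(N,1/2)$ from the same graph with a planted clique of size $\lceil N^{0.4}\rceil$.

**Theorem VI.1** *(Limits on accuracy).* Consider instances that satisfy (2).

(i) There is an absolute constant $\Gamma_0$ with the following property. Under the planted clique hypothesis, for each fixed $\eta$, no polynomial-time algorithm approximates $\alpha_{\epsilon,\mathcal H}(A)$ within $\eta/1000$ on all instances satisfying Assumption 1 with $\Gamma=\Gamma_0$.

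(ii) Unless P = NP, no algorithm approximates $\alpha_{\epsilon,\mathcal H}(A)$ within $\delta$ in time polynomial in the input length and $1/\delta$, even when $V(r)=4(r+1)$.

*Proof.* Let $Z\in\{0,\pm1\}^{N\times N}$, padded with zeros so that $N=2^q$. Let $k\le N$ be a perfect square. Starting from a root, connect the following layers in order:

1. a binary out-tree with leaves $i=1,\dots,N$;
2. after each leaf $i$, two attackable links in series;
3. for each $i$, a binary out-tree with leaves $(i,j)$;
4. after each leaf $(i,j)$, a link of weight $Z_{ij}$;
5. for each $j$, a binary in-tree that collects these links over $i$;
6. for each $j$, two attackable links in series;
7. a binary in-tree that ends at the root.

Tree links have weight $1$, and attackable links have nominal weight $0$. Replace each link by a path of $t$ edges. The first edge inherits the weight and attackability of the link, and the others have weight $1$. The weighted adjacency matrix $W$ is nilpotent and satisfies $\|W\|_2\le2$.

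Allow perturbations of Frobenius norm at most $1$ with entries in $[0,b]$, where $b=1/(2\sqrt k)$. Let $\alpha^*$ be the largest abscissa they produce from $W$. The instance with $A=(W-I)/4$, $\epsilon=1/4$, and bounds $[0,b/4]$ satisfies (2) and has value $(\alpha^*-1)/4$.

Every directed cycle of $W+\Delta$ passes through the root and has length $\ell=t(4q+5)$. The characteristic polynomial is therefore $\lambda^{n-\ell}(\lambda^\ell-\Phi)$, with
$$\Phi=\frac{x^\top Zy}{16k^2}.$$
Here $b^2x_i$ and $b^2y_j$ are the products of the two attack weights on the corresponding branches of layers 2 and 6. By the arithmetic–geometric mean inequality, the attainable pairs are exactly
$$x,y\in[0,1]^N,\qquad \sum_ix_i+\sum_jy_j\le2k.$$

(i) Take $t=1/\eta$. Before subdivision, every node except the root has degree at most $3$, and the root has degree $4$. So $O(2^j)$ links lie at distance $j$ from a given link. Assumption 1 thus holds with a bound $\Gamma_0=O(\sum_j2^j\exp(-j))=O(1)$.

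Let $Z$ be the $\pm1$ adjacency matrix of the input graph, with zero diagonal. Choose $k=\Theta(N^{0.4})$ no larger than the clique size. With a planted clique, $\Phi=k(k-1)/(16k^2)$ is attainable, so $\alpha^*\ge1-o(1)$.

Without a planted clique, note that $x$ and $y$ are convex combinations of indicators of sets of size at most $2k$. Hoeffding's inequality and a union bound give $\max|x^\top Zy|=O(k^{3/2}\sqrt{\log N})$ with probability tending to one. Then $|\Phi|\le N^{-0.2+o(1)}$, and
$$\alpha^*\le2^{-\eta/20}+o(1)\le1-0.03\,\eta+o(1).$$
For large $N$, the values of the two normalized instances differ by more than $2\eta/1000$.

(ii) Take $t=N$. The $4N$ attackable edges are at mutual distance at least $N-1$, so $V(r)=4(r+1)$ is valid. Deciding whether a zero–one matrix $Z$ has a $k\times k$ all-ones submatrix is NP-complete [23]. Adding all-ones rows and columns makes $k$ a square.

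If such a submatrix exists, then $\max x^\top Zy=k^2$. Suppose that none exists. By monotonicity we may assume $\sum x_i=k+z$ and $\sum y_j=k-z$. If $|z|\ge1/2$, then $x^\top Zy\le k^2-1/4$. If $|z|<1/2$, write $x$ and $y$ as the means of independent random indicator vectors, each having exactly $k$ ones with probability at least $1/2$. With probability at least $1/4$, the selected submatrix contains a zero. Again $x^\top Zy\le k^2-1/4$.

Since $\alpha^*=(\max\Phi)^{1/\ell}$, the two cases differ by $\Omega(1/(k^2\ell))$, which is inverse polynomial in $N$. ∎

## VII. Conclusions

On networks of subexponential growth, the structured pseudospectral abscissa can be computed globally in polynomial time, to any fixed accuracy relative to $\|A\|_2+\epsilon$. It suffices to examine bounded clusters of edges and attacks built from single loops of large gain. For patterns of bounded degree, the clusters alone approximate the positive part of the abscissa once the network is known to withstand scaled-down attacks.

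We have not determined the best dependence on the accuracy. Nor do we know whether the scheme extends to all planar networks, or to interval uncertainty without an energy bound.

## Appendix

*Proof of Lemma II.1.* The Green function decreases when the compact set grows. Comparison with the disc of radius $4$ gives the first inequality.

Each point of $P$ lies on a segment of length $4$ contained in $P$. At distance $t$ from such a segment, its Green function is at most $\operatorname{arccosh}(1+t/2)\le\sqrt t$. Hence $g(s)\le\operatorname{dist}(s,P)^{1/2}$. For fixed $z$, the function $g(s+z)-g(s)$ is at most $|z|^{1/2}$ on $P$, and it is subharmonic and bounded outside $P$. The maximum principle gives the second inequality.

Finally, $g$ is positive and harmonic in the open right half-plane and vanishes on the segment from $-4\mathrm i$ to $4\mathrm i$. By reflection and Hopf's lemma, $g(s)/\operatorname{Re}s$ extends to a positive continuous function on $\{\operatorname{Re}s\ge0,\ |s|\le2\}$. Let $c_0$ be its minimum. ∎

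*Proof of Lemma IV.1.* Let $t=2\log(1+\eta/2)\le\eta$. The numbers $\cosh(t/2)$ and $\sinh(t/2)$ are rational and at least $\eta/4$. Put $\omega_e=\sigma_e\Delta_e$ and
$$S_e=\frac12\begin{pmatrix}\kappa v_e+\operatorname{Re}\omega_e&\operatorname{Im}\omega_e\\ \operatorname{Im}\omega_e&\kappa v_e-\operatorname{Re}\omega_e\end{pmatrix},\qquad y(\phi)=\begin{pmatrix}\cos(\phi/2)/\cosh(t/2)\\ \sin(\phi/2)/\sinh(t/2)\end{pmatrix}.$$
Define $\Xi(\phi)_e=\sigma_e\,y(\phi)^\top S_e\,y(\phi)$. This is a trigonometric polynomial of degree at most one, with rational coefficients when the data are rational.

The eigenvalues of $S_e$ are $(\kappa v_e\pm|\omega_e|)/2\in[0,\kappa v_e]$, and $|y(\phi)|^2\le1/\kappa$ for real $\phi$. Hence $0\le\sigma_e\Xi(\phi)_e\le v_e$, and $\Xi(\phi)\in\mathcal K$. Since $y(\mathrm it)=(1,\mathrm i)^\top$, we also have $\Xi(\mathrm it)=\Delta$.

By (F1), the continuous function $u_a(A+\Xi(\phi))-\operatorname{Im}\phi$ is subharmonic. It is bounded above on the upper half-plane, because there $\|\Xi(\phi)\|_2=O(\exp(\operatorname{Im}\phi))$, and $g(s)\le\log(1+|s|)+O(1)$. Under the hypothesis of the implication, it vanishes on the real line by (1). The Phragmén–Lindelöf principle at $\phi=\mathrm it$ gives $u_a(A+\Delta)\le t\le\eta$. ∎

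*Proof of Lemma IV.2.* For $e,f\in\gamma$, let $N_{ef}=M_{ef}(s)v_f^\gamma$. We first find $x\ne0$ such that
$$|(Nx)_e|\ge|x_e|/\kappa\qquad\text{for all }e\in\gamma. \tag{9}$$

Give each nonzero entry the weight $\omega_{ef}=\lceil\log_2|N_{ef}|\rceil$. Let $\lambda$ be the largest mean weight of a cycle, so that $2^\lambda\ge T$. Let $p_e$ be the largest weight of a walk from $e$, possibly empty, for the weights $\omega-\lambda$. Then $\omega_{ef}+p_f-p_e\le\lambda$, with equality along any cycle of mean $\lambda$. All these quantities, and such a cycle, are computable in polynomial time [24].

The matrix $N'_{ef}=N_{ef}2^{\lfloor p_f\rfloor-\lfloor p_e\rfloor}$ is diagonally similar to $N$, so it suffices to solve (9) for $N'$. Put $\beta=2^{\lambda-2}$. Every entry of $N'$ has modulus at most $8\beta$. After relabeling, the entries along a simple cycle $1,2,\dots,l,1$ have modulus at least $\beta$.

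Let $q=1/17$. Take $x_t=\pm q^t$ for $t\le l$, and zero elsewhere. Choose the signs successively so that
$$\Big|\sum_{j\le t+1}N'_{tj}x_j\Big|\ge\beta q^{t+1}\qquad(t<l).$$
This is possible because $\max\{|z+z'|,|z-z'|\}\ge|z'|$. Since $8q/(1-q)=1/2$, the remaining terms of row $t$ contribute at most half this bound. Thus $|(N'x)_t|\ge\beta q^{t+1}/2$ for $t<l$. In row $l$, the term $N'_{l1}x_1$ dominates in the same way, so $|(N'x)_l|\ge\beta q/2$. As $\beta q/2\ge T/136=1/\kappa$, this proves (9).

Given a solution $x$ of (9) for $N$, set $\Delta_e=v_e^\gamma x_e/(Nx)_e$ when $x_e\ne0$, and $\Delta_e=0$ otherwise. Then $|\Delta_e|\le\kappa v_e^\gamma$. Let $z=\sum_{e\in\gamma}v_e^\gamma x_e\mathbf 1_{i_e}$, where $\mathbf 1_i$ is the $i$th coordinate vector, and let $y=(sI-A)^{-1}z$. Then $y_{j_e}=(Nx)_e$ for $e\in\gamma$. Hence $y\ne0$ and $\Delta y=z=(sI-A)y$. ∎
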